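\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\medx}{\mathrm{med}\,x}

\title{A pairing proof of the sharp Hotelling-Solomons inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonconstant sample of size $n\geq 3$, the mean and the median are known to differ by at most $\{m/(n-m)\}^{1/2}$ standard deviations, where $m=\lfloor (n-1)/2\rfloor$ and the variance has divisor $n$.
We prove this by pairing opposite order statistics.
One chain of two inequalities covers both parities of $n$ and both signs of the difference, and it identifies every case of equality.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider real numbers
\begin{equation}\label{sample}
 x_1\leq x_2\leq\dots\leq x_n,\qquad x_1<x_n,\qquad n\geq 3,
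\end{equation}
and put $m=\lfloor (n-1)/2\rfloor$.
Deleting the $m$ smallest and the $m$ largest leaves one or two central terms, whose average is the median.
Thus the mean, standard deviation and median can be written, for every $n$, as
\begin{equation*}
 \bar{x}=\frac{1}{n}\sum_{i=1}^n x_i,\qquad
 s=\Bigl\{\frac{1}{n}\sum_{i=1}^n(x_i-\bar{x})^2\Bigr\}^{1/2},\qquad
 \medx=\frac{x_{m+1}+x_{n-m}}{2}.
\end{equation*}

\cite{HS} showed that $|\medx-\bar{x}|/s\leq 1$.
For fixed $n$ the constant can be lowered.
When $n=2k+1$, the best constant is $\{k/(k+1)\}^{1/2}$, which was stated by \cite{Majindar} and follows from the bounds of \cite{Boyd} and \cite{Hawkins} for a single order statistic.
\cite{Maruyama} proved this bound together with the sharp bound $\{(k-1)/(k+1)\}^{1/2}$ for $n=2k$.
His proof estimates the total deviation on each side of the mean, and then treats two cases for odd $n$ and four for even $n$.

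A shorter route is implicit in earlier work on averages of consecutive order statistics; see \cite{MR}, \cite{AG} and \cite{WS}, and \cite{Papadatos} for general linear combinations.
For the median it runs as follows.
One bounds $\medx$ by the average of $x_{m+1},\dots,x_n$, and writes the excess of that average over $\bar{x}$ as $\sum_i w_i(x_i-\bar{x})$, with
\begin{equation*}
 w_i=-\frac{1}{n}\quad(i\leq m),\qquad w_i=\frac{1}{n-m}-\frac{1}{n}\quad(i>m).
\end{equation*}
One then computes $\sum_i w_i^2=m/\{n(n-m)\}$ and applies the Cauchy-Schwarz inequality.
This bounds $\medx-\bar{x}$ from above, and reflecting the sample bounds it from below.

The proof in this note needs no comparison average, weights or reflection, and it obtains the bound without any division into cases.
We measure the data from the median and add the $i$th smallest deviation to the $i$th largest.
The constant then comes from the number of pairs.
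Both ingredients are familiar.
The pairing is the usual elementary device for showing that the median minimizes the sum of absolute deviations.
Shifting the origin to a threshold before applying the Cauchy-Schwarz inequality is a textbook way to prove Cantelli's inequality.
Our contribution is to combine them into a proof of Theorem 1 of \cite{Maruyama}, which we state with all its cases of equality.

\begin{thm}\label{thm:main}
For every sample \eqref{sample},
\begin{equation}\label{eq:main}
 \frac{|\medx-\bar{x}|}{s}\leq\Bigl(\frac{m}{n-m}\Bigr)^{1/2}=
 \begin{cases}
  \{k/(k+1)\}^{1/2} & n=2k+1,\\[2pt]
  \{(k-1)/(k+1)\}^{1/2} & n=2k.
 \end{cases}
\end{equation}
Equality holds if and only if the sample has one of the forms
\begin{align}
 x_1&=\dots=x_{n-m}<x_{n-m+1}=\dots=x_n,\label{eq.1}\\
 x_1&=\dots=x_m<x_{m+1}=\dots=x_n.\label{eq.2}
\end{align}
The difference $\medx-\bar{x}$ is negative for \eqref{eq.1} and positive for \eqref{eq.2}.
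\end{thm}

Section \ref{sec:proof} contains the proof, which uses none of the works cited above.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
Put $y_i=x_i-\medx$.
These numbers have mean $d=\bar{x}-\medx$ and variance $s^2$, and the central one or two of them sum to zero.
The others form $m$ pairs with $y_i\leq 0\leq y_{n+1-i}$, so that $(y_i+y_{n+1-i})^2\leq y_i^2+y_{n+1-i}^2$.
Applying first the Cauchy-Schwarz inequality and then this bound, we get
\begin{equation}\label{chain}
\begin{split}
 (nd)^2=\Bigl\{\sum_{i=1}^m(y_i+y_{n+1-i})\Bigr\}^2
 &\leq m\sum_{i=1}^m(y_i+y_{n+1-i})^2\\
 &\leq m\sum_{i=1}^n y_i^2=mn(s^2+d^2).
\end{split}
\end{equation}
Hence $(n-m)d^2\leq ms^2$, which is \eqref{eq:main}.

The first inequality in \eqref{chain} is an equality exactly when all pairs have the same sum $c$.
The second is an equality exactly when each pair contains a zero and the central terms vanish.
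As the $y_i$ are ordered and not all zero, both conditions hold exactly when $(y_1,\dots,y_n)$ is
\begin{equation*}
 (\underbrace{0,\dots,0}_{n-m},\underbrace{c,\dots,c}_{m})\ \text{ with } c>0,
 \qquad\text{or}\qquad
 (\underbrace{c,\dots,c}_{m},\underbrace{0,\dots,0}_{n-m})\ \text{ with } c<0.
\end{equation*}
These are precisely the samples \eqref{eq.1} and \eqref{eq.2} measured from their medians, and $\medx-\bar{x}=-mc/n$ has the stated sign.
\qed

\end{document}
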